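\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\title{Intrusion Detection Games with Degrading Sensors:\\ Cube-Root Regret under Random Initial Qualities or Equal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a defender who schedules sensors against an informed intruder while the sensors' unknown detection probabilities decline. After each round, the defender sees the intruder's path and one bit from each sensor covering it. Regret is measured against the value of the current game. Over $T$ rounds, a declining probability can in general be tracked only to accuracy $T^{-1/3}$, which suggests regret $T^{2/3}$. We show that if the initial sensor qualities are independent with bounded densities, then the expected regret is $\tilde O(T^{1/3})$ for every degradation profile fixed in advance, including profiles with abrupt failures. This holds for every layout and all costs, both for the log-likelihood payoff and for the exact probability of detection. It also holds for matrix games with declining Bernoulli entries and bandit feedback. Nothing is assumed about the equilibria; the constant and the power of the logarithm depend on the game. Next, for the log-likelihood payoff with equal orientation costs, we obtain the same rate in polynomial time for every quality sequence of bounded variation, with a bound independent of the numbers of paths and orientations. Finally, we give games showing that the exponent $1/3$ cannot be improved, and that regret of order $T^{2/3}$ is forced if the defender ignores the paths, or if costs are unequal and the initial qualities are not random.
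\end{abstract}

\textbf{Keywords:} Sensor Scheduling, Sensor Degradation, Zero-Sum Games, Dynamic Regret, Smoothed Analysis

\section{Introduction}
Surveillance hardware wears out. Lenses foul, batteries weaken and components fail, usually without notice to the operator. A schedule computed from an old sensor model then leaves openings for an intruder who knows better. Bhargav, Sundaram and Ghasemi \cite{bsg} formulated the scheduling of sensor orientations as a zero-sum game, and gave $\tilde O(\sqrt T)$ regret bounds for detection probabilities that are unknown but constant. They left sensor degradation for future work. The theory of non-stationary learning points to a discouraging answer: estimates of a declining signal can be wrong by about $T^{-1/3}$ throughout, and an intruder who exploits this error in every round gains $T^{2/3}$. However, exploiting a wrong estimate changes how often the intruder passes the misjudged sensor, and the defender can see this. We use this signal to reduce the cost of the estimation error to its square.

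\subsection{Related Work}
We discuss three lines of work, and then the sources of our techniques.

\noindent\textbf{Intrusion Detection Games:} Our game and feedback model come from \cite{bsg}, where the payoff is the logarithm of the probability of missed detection, adjusted by orientation and path costs. The same authors study sensor placement for the game without costs in \cite{bgs}. Both papers keep the detection probabilities fixed. Since logarithms do not commute with expectations, their payoff can lead to different strategies from the probability itself. Our main theorem covers both payoffs.

\noindent\textbf{Fast Rates in Stationary Games:} O'Donoghue, Lattimore and Osband \cite{olo} proved $\tilde O(\sqrt T)$ regret relative to the value of an unknown matrix game. Maiti, Jamieson and Ratliff \cite{mjr} discovered that reacting to the opponent's actions gives polylogarithmic regret, under full-matrix feedback and in $2\times2$ games with bandit feedback. Ito et al.\ \cite{ito} obtained logarithmic regret relative to the pure maximin value. The closest work to ours is that of Zhang \cite{zhang}, who achieves $O(\log^2T)$ regret in every fixed matrix game with bandit feedback and observed actions. The idea of offsetting estimation error by the opponent's imbalance is due to \cite{mjr,zhang}. Their analyses identify the equilibrium supports and depend on the gaps of one fixed matrix. Under degradation, supports change, gaps pass through zero, and the opponent decides which estimates become stale.

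\noindent\textbf{Non-Stationary Learning:} Bandits with bounded variation have minimax regret of order $T^{2/3}$ \cite{bgz}, even if the means only decline \cite{seznec}. Faster rates are known for a single decision maker under gap or margin conditions \cite{pr,seznec,suk}. There, a small estimation error usually leaves the best action unchanged. At a mixed equilibrium, a small error can be exploited in every round, so these arguments do not apply. Time-varying zero-sum games are studied in \cite{cardoso,zzlz} under other benchmarks or feedback. We know of no earlier rate below $T^{2/3}$ for games with mixed equilibria, noisy payoff feedback and an arbitrary opponent, when the payoffs may decline by a constant amount in an arbitrary pattern.

\noindent\textbf{Techniques:} Our weight update combines fixed share \cite{hw}, optimism \cite{rs} and a second-order correction \cite{cms}. Discretizing a monotone sequence at second-order cost underlies the $T^{1/3}$ rate of online isotonic regression \cite{kkm}. Taking the least upper confidence bound over several window lengths is the approach of \cite{seznec}. Our random initial qualities follow the idea of smoothed analysis \cite{st}. The lower bounds combine the block construction of \cite{bgz} with the gradual use of private information familiar from repeated games \cite{am}.

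\subsection{Contributions}
Let $\Delta$ bound the total degradation of each sensor. First, for random initial qualities, we prove regret $\tilde O(T^{1/3}\Delta^{2/3})$ in every game whose payoffs are monotone polynomials in the qualities of the reporting sensors (Theorem \ref{thm:main}). Even for $\Delta=1$, this grows more slowly in $T$ than the bounds of \cite{bsg} for sensors that never change. The main new ingredients are a bound on the curvature of the value relative to its gradient, and a volume argument showing that the intruder cannot use stale estimates to hold the defender near singularities of the value. Second, for the log-likelihood payoff with equal orientation costs, we give an efficient algorithm that needs no randomness in the qualities, no monotonicity and no knowledge of $\Delta$ (Theorem \ref{thm:equal}). Finally, we prove a matching lower bound, and show that neither the observed paths nor the random initial qualities can be dropped from the first result (Theorem \ref{thm:lower}).

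\section{Problem Formulation}
There are $p$ sensors. The defender chooses a joint orientation $i$ from a finite set $I$, and the intruder chooses a path $j$ from a finite set $J$. Sensor $q$ has a \emph{quality} $\theta_q\in[0,\beta]$. The defender maximizes a payoff $u_{ij}(\theta)$, which the intruder minimizes. Let $v(\theta)$ be the value of the matrix game $u(\theta)$, and let $S_{ij}$ be the set of sensors that cover path $j$ under $i$.

\medskip
\noindent\textbf{Assumption 1:} Each $u_{ij}$ is a known polynomial in $(\theta_q)_{q\in S_{ij}}$, nondecreasing in each variable on a neighborhood of $[0,\beta]^p$. When $(i,j)$ is played, each sensor $q\in S_{ij}$ returns a bit with conditional mean $\pi(\theta_q)$, given the qualities and the play so far. The function $\pi$ is known, and $\pi'\ge\sigma>0$ on $[0,\beta]$.
\medskip

We have three examples in mind. In the first two, as in \cite{bsg}, each sensor has $d$ orientations and $I=\{1,\dots,d\}^p$. Sensor $q$ in orientation $k$ covers $V^q_{kj}$ nodes of path $j$. At each of them it detects the intruder independently with probability $p_{detect,q}\le p_{max}<1$. The orientation and path costs are $c_i$ and $r_j$.
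\begin{enumerate}
\item The \emph{log-likelihood game} has $\theta_q=-\log(1-p_{detect,q})$, $\pi(s)=1-e^{-s}$, $\sigma=e^{-\beta}=1-p_{max}$, and
\[
u_{ij}(\theta)=\sum_q\theta_qV^q_{i_qj}-c_i+r_j .
\]
This is the zero-sum game of \cite{bsg} with the sign reversed.
\item The \emph{exact detection game} has $\theta_q=p_{detect,q}$, $\pi(s)=s$, $\beta=p_{max}$, and
\[
u_{ij}(\theta)=1-\prod_q(1-\theta_q)^{V^q_{i_qj}}-c_i+r_j .
\]
\item A \emph{Bernoulli matrix game with bandit feedback} has one sensor per entry, with $u_{ij}(\theta)=\theta_{ij}$, $S_{ij}=\{(i,j)\}$, $\pi(s)=s$ and $\beta=1$.
\end{enumerate}

Play lasts for a known number $T\ge3$ of rounds. In round $t$ the quality vector is $\theta_t$, unknown to the defender. The defender chooses a mixed strategy $x_t$. The intruder knows the qualities, the history and $x_t$, and chooses $j_t$ without seeing $i_t\sim x_t$. The defender then observes $j_t$ and the bits $Y_{t,q}$ for $q\in S_t:=S_{i_tj_t}$. Writing $u_t=u_{i_tj_t}$, we define the regret by
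\[
\cR_T=\E\sum_{t=1}^T\bigl(v(\theta_t)-u_t(\theta_t)\bigr).
\]

\noindent\textbf{Assumption 2:} The qualities are $\theta_t=\xi-D_t\in[0,\beta]^p$. The \emph{degradation profile} $(D_t)$ is deterministic, with $0\le D_{1,q}\le\dots\le D_{T,q}\le\beta\Delta$ for all $q$, where $\Delta\in[T^{-1/2},1]$. The initial qualities $\xi_q$ are independent, and each $\xi_q/\beta$ has density at most $\phi$.
\medskip

The defender knows $\Delta$, and $\Delta=1$ is always valid. It does not know $\xi$, its distribution, or the profile. The randomness can be read as manufacturing tolerance. It is drawn only once, and the intruder sees the outcome. Note that $\phi\ge1$.

Throughout, $C$ denotes a constant that depends only on the data in Assumption 1 and may change from line to line. Distances are in the sup norm, and $\langle\nu,f\rangle$ is the mean of $f$ under $\nu$. All proofs are in Appendix \ref{app:proofs}.

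\section{Per-Sensor Weight Updates}
Both of our algorithms run one \emph{filter} per sensor. A filter has a rate $\eta>0$ and keeps a distribution $\mu_t$ on a grid of $N$ candidate qualities, with $\mu_1$ uniform. In each round it receives two functions on the grid. The function $a_t$ arrives before play and describes the sensor's contribution to the value. The function $b_t$ arrives after play and describes its contribution to the payoff. The updates are
\begin{equation}\label{eq:filter}
\nu_t\propto\mu_te^{\eta a_t},\qquad
\mu_t'\propto\nu_te^{-\eta b_t-\eta^2b_t^2},\qquad
\mu_{t+1}=\Bigl(1-\frac1T\Bigr)\mu_t'+\frac1{NT}.
\end{equation}
Weight therefore moves toward the qualities under which the defender has been falling short of the value.

\begin{lemma}\label{lem:filter}
Suppose that $\eta|b_t|\le1/2$ for all $t$, and that the grid contains $0,\epsilon,2\epsilon,\dots,\beta$. Let $s_1,\dots,s_T\in[0,\beta]$ have total variation $D$. Put $f_t=\epsilon\lfloor s_t/\epsilon+\zeta\rfloor$ with $\zeta$ uniform on $[0,1)$, so that $\E_\zeta f_t=s_t$ and $|f_t-s_t|\le\epsilon$. Then, for all sequences $(a_t)$ and $(b_t)$ as above,
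\[
\sum_t\Bigl(\E_\zeta(a_t-b_t)(f_t)-\langle\nu_t,a_t-b_t\rangle\Bigr)
\le\eta\sum_t\E_\zeta b_t(f_t)^2+\frac{(1+D/\epsilon)\log(NT)}{\eta}.
\]
\end{lemma}

The right side has no term in $a_t^2$. This matters because a sensor can affect the value in rounds in which the intruder avoids it, and in those rounds nothing is learned about it.

\section{Online Learning with Degrading Sensors}\label{sec:main}
In this section, we treat all games satisfying Assumption 1. Rescale so that $\beta=1$. Fix $\kappa\in(0,1]$ such that the payoffs, and hence $v$, are nondecreasing on $[-\kappa,1+\kappa]^p$. Fix $M\ge1$ such that on this cube
\begin{equation}\label{eq:M}
|\partial_qu_{ij}|\le M,\qquad
\bigl|u_{ij}(\theta')-u_{ij}(\theta)-\nabla u_{ij}(\theta)^\top(\theta'-\theta)\bigr|\le M\sum_{q\in S_{ij}}(\theta'_q-\theta_q)^2 .
\end{equation}
The value can have kinks where the equilibrium supports change. The next lemma provides a radius within which it is regular.

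\begin{lemma}\label{lem:radius}
There is a $1$-Lipschitz function $\rho:\R^p\to[0,\kappa]$, determined by the game and positive almost everywhere, with the following properties.
\begin{enumerate}
\item If $\rho(U)>0$, then $g=\nabla v(U)$ exists, and for all $z\in[0,\rho(U)]^p$,
\[
\bigl|v(U-z)-v(U)+g^\top z\bigr|\le\frac1{2\rho(U)}\sum_q|g_q|z_q^2 .
\]
\item If $\xi$ is as in Assumption 2, then for all $h\in\R^p$ and $W\in(0,1]$,
\[
\E\,\frac1{\rho(\xi+h)+W}\le C\phi\log\frac2W .
\]
\end{enumerate}
\end{lemma}

Because of the weights $|g_q|$, the curvature in coordinate $q$ can be absorbed by a second-order shift in the estimate of sensor $q$ alone. The defender pays for that shift only when sensor $q$ reports.

We next construct upper confidence bounds. Let $\epsilon$ be the power of two with $\frac12(\Delta/T)^{1/3}<\epsilon\le(\Delta/T)^{1/3}$, and let $\cW=\{1,\frac12,\dots,\epsilon\}$. For $w\in\cW$, put $n_w=\lceil2\log T/(\sigma w)^2\rceil$. The defender keeps nonincreasing bounds $H_{t,q}$, starting from $H_{1,q}=1$. We treat time as an additional coordinate $q=0$, with $H_{t,0}=\theta_{t,0}=\Delta(1-t/T)$. The functions $u$, $v$ and $\rho$ ignore this coordinate.
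\begin{itemize}
\item A \emph{$w$-epoch} is a maximal interval of rounds on which the vector $(\lceil H_{t,q}/w\rceil)_{q=0}^p$ is constant. By monotonicity, this vector determines the epoch. Epochs of a finer scale lie inside epochs of a coarser scale.
\item For each $w\in\cW$, the bits of sensor $q$ within a $w$-epoch are divided into consecutive \emph{$w$-batches} of $n_w$ bits. An incomplete batch is discarded when its epoch ends. A complete batch \emph{proposes} the bound $w\lceil\hat\theta/w\rceil+w$, where $\hat\theta\in[0,1]$ makes $\pi(\hat\theta)$ nearest to the batch average. We let $H_{t+1,q}$ be the minimum of $H_{t,q}$ and all proposals for sensor $q$ made in round $t$.
\item The \emph{width} $w_{t,q}$ is the largest $w\in\cW$ for which sensor $q$ has returned fewer than $n_w$ bits in the current $w$-epoch before round $t$. If there is no such $w$, then $w_{t,q}=\epsilon$.
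\end{itemize}
Thus a sensor's width grows again when it stops reporting. Algorithm \ref{alg:main} uses this room to move away from singularities of the value. It then lets the filters correct the resulting overestimate.

\begin{algorithm}[!h]
\caption{Scheduling with Degrading Sensors}\label{alg:main}
\textbf{Initialize:} one filter per sensor, on the grid $\{0,\epsilon,\dots,1\}$, with $\eta=1/(4M)$\\
\For{$t=1,\dots,T$}{
Let $U_t$ maximize $\rho$ on $\prod_{q=1}^p[H_{t,q},H_{t,q}+\kappa w_{t,q}]$; put $\rho_t=\rho(U_t)>0$ and $g_t=\nabla v(U_t)$\\
For $m=1,2,3$, define $\chi_{m,q}(s)=\dfrac{\rho_tz}{\rho_t+mz}$, where $z=\max(U_{t,q}-s,0)$\\
Give filter $q$ the function $a_{t,q}=-g_{t,q}\chi_{2,q}$, and obtain $\nu_{t,q}$ from \eqref{eq:filter}\\
Set $\tilde\theta_{t,q}=U_{t,q}-\langle\nu_{t,q},\chi_{3,q}\rangle$, and play an optimal strategy $x_t$ of $u(\tilde\theta_t)$\\
Observe $j_t$ and the bits; update the bounds and widths\\
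Give filter $q$ the function $b_{t,q}=\ind\{q\in S_t\}\bigl(M\chi_{3,q}^2-\partial_qu_t(U_t)\chi_{3,q}\bigr)$
}
\end{algorithm}

Let $\cG$ be the event that every complete $w$-batch, for every sensor and scale, has an average within $\sigma w$ of the average of its conditional means.

\begin{lemma}\label{lem:conf}
Under Assumptions 1 and 2, $\Pr(\cG)\ge1-C/T$, and the following hold on $\cG$.
\begin{enumerate}
\item For every sensor $q$, $H_{t,q}$ is a multiple of $\epsilon$ and $\theta_{t,q}\le H_{t,q}\le1$.
\item For every $t$ and $w\in\cW$, there is a round $\tau$ such that $|H_{t,q}-\theta_{\tau,q}|\le6w$ for $q=0$ and for every sensor $q$ with $w_{t,q}\le w$.
\item If $w_{t,q}=w>\epsilon$, then $H_{t,q}$ has not changed since the current $w$-epoch began.
\item For every sensor $q$, a $w$-epoch contains at most $3n_w$ rounds with $q\in S_t$ and $U_{t,q}-\theta_{t,q}>5w$.
\end{enumerate}
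\end{lemma}

The intruder can let different sensors be measured at different times. Hence $U_t$ may be far from every point of the true trajectory, and it depends on $\xi$ in a way that the intruder controls. The next lemma shows that $U_t$ is nevertheless rarely close to a singularity.

\begin{lemma}\label{lem:count}
Under Assumptions 1 and 2, for every intruder and every $W\in\cW$,
\[
\E\Bigl[\ind_{\cG}\sum_{W\text{-epochs }E}\ \max_{t\in E}\frac1{\rho_t+W}\Bigr]\le C\phi\Bigl(1+\frac\Delta W\Bigr)\log^{p+1}T .
\]
\end{lemma}

We can now state our main result.

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, for every degradation profile and every intruder, Algorithm \ref{alg:main} satisfies
\[
\cR_T\le C\phi\,T^{1/3}\Delta^{2/3}\log^{p+3}T .
\]
The expectation in $\cR_T$ includes the initial qualities, and $C$ depends only on the game.
\end{theorem}

\begin{remark}
The theorem allows non-unique equilibria, changing supports and sudden drops in quality. It is a statement about the rate in $T$ for a fixed game. The constant $C$ may be very large, and we do not claim that $U_t$ can be computed efficiently. At $\Delta=T^{-1/2}$ the bound is polylogarithmic. For matrix games that do not change at all, the result of \cite{zhang} is stronger, since it needs no randomness and has fewer logarithms.
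\end{remark}

\section{An Efficient Algorithm for Equal Orientation Costs}
We now consider the log-likelihood game with all $c_i$ equal, and hence, without loss of generality, zero. Path costs remain arbitrary, so this includes the game of \cite{bgs}. Let $V_{max}=\max_{q,k,j}V^q_{kj}\ge1$. For a mixed strategy $y$ of the intruder, let $\ell_q(y)=\max_k\sum_jV^q_{kj}y_j$. The defender's best response separates over sensors, so
\begin{equation}\label{eq:concave}
v(\theta)=\min_y\Bigl\{r^\top y+\sum_q\theta_q\ell_q(y)\Bigr\}.
\end{equation}
The value is therefore concave. Algorithm \ref{alg:equal} uses its linear upper bounds in place of Lemma \ref{lem:radius}.

\begin{algorithm}[!h]
\caption{Scheduling with Equal Orientation Costs}\label{alg:equal}
\textbf{Initialize:} one filter per sensor, on the grid of step $\beta2^{-\lceil\log_2T\rceil}$ in $[0,\beta]$, with $\eta=\sigma/(4V_{max})$\\
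\For{$t=1,\dots,T$}{
Let $\hat y_t$ minimize $F_t(y)=r^\top y+\frac1\eta\sum_q\log\sum_s\mu_{t,q}(s)e^{\eta s\ell_q(y)}$\\
Give filter $q$ the function $a_{t,q}(s)=s\,\ell_q(\hat y_t)$, and let $m_{t,q}$ be the mean of $\nu_{t,q}$\\
Play an optimal strategy $x_t$ of $u(m_t)$; observe $j_t$ and the bits\\
Let $V_{t,q}$ be the number of nodes of $j_t$ that sensor $q$ covered\\
Give filter $q$ the function $b_{t,q}(s)=\ind\{q\in S_t\}(s-m_{t,q})\bigl(V_{t,q}-V_{max}(Y_{t,q}-\pi(m_{t,q}))\bigr)$
}
\end{algorithm}

\begin{theorem}\label{thm:equal}
Consider the log-likelihood game with equal orientation costs. Let the qualities $\theta_t\in[0,\beta]^p$ be arbitrary, possibly chosen adaptively by the intruder before each round. Put $\Delta_q=\beta^{-1}\sum_{t<T}|\theta_{t+1,q}-\theta_{t,q}|$. Algorithm \ref{alg:equal} satisfies
\[
\cR_T\le\frac{16V_{max}\log T}{1-p_{max}}\sum_{q=1}^p\E\bigl[1+T^{1/3}\Delta_q^{2/3}\bigr].
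\]
\end{theorem}

\begin{remark}
The function $F_t$ is convex, and the proof shows that minimizing it to inverse-polynomial accuracy adds at most $1$ to the regret. The payoff depends only on the sensors' marginal distributions, so $x_t$ can be taken to be a product distribution found by a linear program with $pd+1$ variables. Each round therefore takes time polynomial in $T$ and the size of the data $(V,r)$. The $d^p$ joint orientations are never listed.
\end{remark}

\section{Lower Bounds}
Call a defender \emph{path-blind} if $x_t$ depends only on the past bits and private randomness. This includes playing an equilibrium at any estimate or upper confidence bound computed from the bits, with any window or discount factor.

\begin{theorem}\label{thm:lower}
There are an absolute constant $c>0$ and two log-likelihood games with $\beta=2$ for which the following hold, for all $T\ge3$ and $\Delta\in[T^{-1/2},1]$. The first game has one sensor and equal orientation costs, and its initial quality is uniform on $[3/2,2]$. The second has two sensors and unequal orientation costs, and its initial qualities are fixed at $(2,2)$. Profiles are as in Assumption 2.
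\begin{enumerate}
\item In the first game, every defender has $\cR_T\ge cT^{1/3}\Delta^{2/3}$ for some profile and intruder.
\item In the first game, every path-blind defender has $\cR_T\ge cT^{2/3}\Delta^{1/3}$ for some profile and intruder.
\item In the second game, every defender has $\cR_T\ge cT^{2/3}\Delta^{1/3}$ for some profile and intruder.
\end{enumerate}
\end{theorem}

By Part 1, the dependence on $T$ and $\Delta$ in Theorems \ref{thm:main} and \ref{thm:equal} cannot be improved in general, except for logarithmic factors. Parts 2 and 3 show that Theorem \ref{thm:main} needs both the observed paths and the random initial qualities.

\section{Conclusions}
We showed that a defender who observes the intruder's paths can learn to schedule degrading sensors with regret $\tilde O(T^{1/3})$, and that this exponent is optimal. For random initial qualities, this holds in every game satisfying Assumption 1. For the log-likelihood game with equal orientation costs, it holds for all quality sequences of bounded variation and is achieved efficiently. It remains open whether the general result can be obtained in polynomial time, and with a power of the logarithm that does not grow with the number of sensors.

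\begin{thebibliography}{99}
\bibitem{bsg} J. Bhargav, S. Sundaram, and M. Ghasemi, ``Sensor scheduling in intrusion detection games with uncertain payoffs,'' arXiv:2504.14725, 2025.
\bibitem{bgs} J. Bhargav, M. Ghasemi, and S. Sundaram, ``A unified framework for joint sensor placement and scheduling for intrusion detection,'' arXiv:2606.19695, 2026.
\bibitem{olo} B. O'Donoghue, T. Lattimore, and I. Osband, ``Matrix games with bandit feedback,'' in \emph{UAI}, 2021.
\bibitem{mjr} A. Maiti, K. Jamieson, and L. J. Ratliff, ``On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback,'' arXiv:2306.13233.
\bibitem{ito} S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu, ``Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret,'' arXiv:2602.06348, 2026.
\bibitem{zhang} Y. Zhang, ``Polylogarithmic Nash regret in matrix games with bandit feedback,'' arXiv:2609.34812, 2026.
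\bibitem{bgz} O. Besbes, Y. Gur, and A. Zeevi, ``Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards,'' arXiv:1405.3316, 2014.
\bibitem{seznec} J. Seznec, P. M\'enard, A. Lazaric, and M. Valko, ``A single algorithm for both restless and rested rotting bandits,'' in \emph{AISTATS}, 2020; arXiv:2604.21432.
\bibitem{pr} V. Perchet and P. Rigollet, ``The multi-armed bandit problem with covariates,'' \emph{Annals of Statistics}, vol. 41, 2013.
\bibitem{suk} J. Suk, ``Adaptive smooth non-stationary bandits,'' arXiv:2407.08654, 2024.
\bibitem{cardoso} A. R. Cardoso, J. Abernethy, H. Wang, and H. Xu, ``Competing against Nash equilibria in adversarially changing zero-sum games,'' in \emph{ICML}, 2019.
\bibitem{zzlz} M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou, ``No-regret learning in time-varying zero-sum games,'' in \emph{ICML}, 2022.
\bibitem{hw} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, vol. 32, 1998.
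\bibitem{rs} A. Rakhlin and K. Sridharan, ``Online learning with predictable sequences,'' in \emph{COLT}, 2013.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, ``Improved second-order bounds for prediction with expert advice,'' \emph{Machine Learning}, vol. 66, 2007.
\bibitem{kkm} W. Kot{\l}owski, W. M. Koolen, and A. Malek, ``Online isotonic regression,'' in \emph{COLT}, 2016.
\bibitem{st} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{Journal of the ACM}, vol. 51, 2004.
\bibitem{am} R. J. Aumann and M. Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{ss} L. S. Shapley and R. N. Snow, ``Basic solutions of discrete games,'' in \emph{Contributions to the Theory of Games I}. Princeton University Press, 1950.
\end{thebibliography}

\appendix
\section{Theoretical Proofs}\label{app:proofs}

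\subsection{Lemma \ref{lem:filter}}
\begin{proof}
We have $\mu'_t=\mu_t\exp(\eta(a_t-b_t)-\eta^2b_t^2)/Z_t$, where
\[
Z_t=\langle\mu_t,e^{\eta a_t}\rangle\,\langle\nu_t,e^{-\eta b_t-\eta^2b_t^2}\rangle .
\]
The first factor equals $1/\langle\nu_t,e^{-\eta a_t}\rangle$, which is at most $e^{\eta\langle\nu_t,a_t\rangle}$ by Jensen's inequality. Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, the second factor is at most $e^{-\eta\langle\nu_t,b_t\rangle}$. Hence $\log Z_t\le\eta\langle\nu_t,a_t-b_t\rangle$.

Fix $\zeta$, and suppose that $(f_t)$ changes value $k$ times. The ratio $\mu_{t+1}(f_{t+1})/\mu'_t(f_t)$ is at least $1-1/T$ if $f_{t+1}=f_t$, and at least $1/(NT)$ otherwise. Since $\mu_1=1/N$ and $\mu'_T\le1$, telescoping gives
\[
\sum_t\bigl(\eta(a_t-b_t)(f_t)-\eta^2b_t(f_t)^2-\log Z_t\bigr)\le\log N+1+k\log(NT)\le(k+1)\log(NT).
\]
Finally, $\Pr_\zeta(f_{t+1}\ne f_t)\le|s_{t+1}-s_t|/\epsilon$, so $\E_\zeta k\le D/\epsilon$. Averaging over $\zeta$ proves the lemma.
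\end{proof}

\subsection{Lemma \ref{lem:radius}}
\begin{proof}
By the theorem of Shapley and Snow \cite{ss}, the value of a matrix game equals $\det B/(\ind^\top\mathrm{adj}(B)\ind)$ for some square submatrix $B$ whose denominator is nonzero. So there are finitely many distinct rational functions $R_k$ such that, at each point of $\R^p$, $v$ agrees with one of them. Write each nonzero function among $R_k$, $R_k-R_{k'}$ and $\partial_qR_k$ as a reduced quotient of polynomials. Let $P\not\equiv0$ be the product of all these numerators and denominators, and let $N_0=\max(1,\deg P)$. Let $\delta(U)$ be the minimum of $1$ and the distance from $U$ to the zeros of $P$ in $\mathbb C^p$. Define
\[
\rho(U)=\frac{\kappa\,\delta(U)}{6pN_0}.
\]
This function is $1$-Lipschitz, and it is positive wherever $P\ne0$.

\emph{Part 1.} Let $\delta=\delta(U)>0$ and $\rho=\rho(U)$. On the open real cube of radius $\delta$ about $U$, the $R_k$ are continuous and take pairwise different values. Since $v$ is continuous and the cube is connected, $v$ equals a single $R_k$ there.

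Suppose $\partial_qR_k=F/G\not\equiv0$, so that $FG$ divides $P$. Let $\theta$ be within $\delta/2$ of $U$. View $F$ as a polynomial in coordinate $q'$, with the other coordinates fixed at those of $\theta$. All its complex roots are at distance at least $\delta/2$ from $\theta_{q'}$. Hence $|\partial_{q'}F/F|\le2\deg F/\delta$ at $\theta$, and likewise for $G$. Thus, on the cube of radius $\delta/2$,
\[
|\partial_{q'}\partial_qv|\le L|\partial_qv|,\qquad L=2N_0/\delta .
\]
This also holds when $\partial_qR_k\equiv0$.

Since $pL\rho\le1/3$, Gr\"onwall's inequality gives $|\partial_qv|\le2|g_q|$ on the cube of radius $\rho$. By symmetry of the Hessian, $|\partial_q\partial_{q'}v|\le2L\min(|g_q|,|g_{q'}|)$ there. The Taylor remainder is therefore at most
\[
L\sum_{q,q'}\min(|g_q|,|g_{q'}|)\,z_qz_{q'}\le pL\sum_q|g_q|z_q^2\le\frac1{2\rho}\sum_q|g_q|z_q^2 .
\]

\emph{Part 2.} Let $0<\alpha<1$. Let $\mathcal F$ consist of $P$ and all its partial derivatives, of any order, that are not identically zero. Suppose $|F(U)|>2p\alpha|\partial_qF(U)|$ for all $F\in\mathcal F$ and all $q$. Then $P(U)\ne0$, and each derivative of $P$ of order $n$ at $U$ has modulus at most $(2p\alpha)^{-n}|P(U)|$. For complex $z$ with $\|z\|_\infty\le\alpha$, Taylor's formula gives
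\[
|P(U+z)-P(U)|\le(e^{1/2}-1)|P(U)|<|P(U)|,
\]
so $\delta(U)>\alpha$.

Consequently, $\delta(U)\le\alpha$ implies $|F(U)|\le2p\alpha|\partial_qF(U)|$ for some pair $(F,q)$. Take $U=\xi+h$, fix such a pair, and condition on the coordinates other than $q$. Almost surely, $F$ restricts to a nonzero polynomial in $U_q$. The inequality then places $U_q$ within $2p\alpha N_0$ of one of its at most $N_0$ roots, which has probability at most $4pN_0^2\phi\alpha$. Summing over the pairs and using $\phi\ge1$, we get $\Pr(\rho(\xi+h)\le\alpha)\le C\phi\alpha$ for all $\alpha>0$. Splitting according to $\rho\le W$ or $2^{n-1}W<\rho\le2^nW$ for $n\ge1$ proves the claim.
\end{proof}

\subsection{Lemma \ref{lem:conf}}
\begin{proof}
The centered bits of a sensor, listed in order and padded with zeros, form a martingale difference sequence. By the Azuma--Hoeffding inequality, a given run of $n_w$ of them has an average exceeding $\sigma w$ in absolute value with probability at most $2T^{-4}$. A union bound over sensors, scales and starting indices gives $\Pr(\cG)\ge1-C/T$.

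On $\cG$, a $w$-batch collected in rounds $\tau$ to $\tau'$ has $\theta_{\tau',q}-w\le\hat\theta\le\theta_{\tau,q}+w$, because the quality is nonincreasing and $\pi'\ge\sigma$. Its proposal is therefore a multiple of $w$ in
\begin{equation}\label{eq:proposal}
[\theta_{\tau',q},\ \theta_{\tau,q}+3w].
\end{equation}
Part 1 follows.

\emph{Part 2.} The case $w=1$ is trivial. Otherwise, let $\tau$ be the first round of the current $2w$-epoch. For every coordinate, $H_{t,q}\ge H_{\tau,q}-2w\ge\theta_{\tau,q}-2w$. Also, $H_{t,0}\le\theta_{\tau,0}$. If $w_{t,q}\le w$, then sensor $q$ has completed a $2w$-batch in this epoch, so $H_{t,q}\le\theta_{\tau,q}+6w$ by \eqref{eq:proposal}.

\emph{Part 3.} Sensor $q$ has returned fewer than $n_w$ bits in the current $w$-epoch. Since epochs are nested, it has completed no batch of scale at most $w$ during this epoch. A batch of larger scale proposes a multiple of $w$. A strict decrease of the bound to a multiple of $w$ would have ended the epoch.

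\emph{Part 4.} If $U_{t,q}-\theta_{t,q}>5w$, then $w_{t,q}>w$ or $H_{t,q}-\theta_{t,q}>4w$. In the first case, sensor $q$ has so far returned fewer than $n_{w_{t,q}}\le n_w$ bits in the current $w$-epoch. This accounts for at most $n_w$ rounds with $q\in S_t$. For the second case, let $\tau$ be the first round of the epoch in which it occurs. If the epoch contains $2n_w$ bits of sensor $q$ from round $\tau$ on, the first $2n_w$ of them include a complete $w$-batch. Its proposal is at most $\theta_{\tau,q}+3w<H_{\tau,q}-w$, which ends the epoch. This accounts for at most $2n_w$ further rounds.
\end{proof}

\subsection{Lemma \ref{lem:count}}
\begin{proof}
Work on $\cG$. From each $W$-epoch, select one round $t$ minimizing $\rho_t$. Its \emph{shape} is the vector $\omega$ with $\omega_0=W$ and $\omega_q=\max(w_{t,q},W)$. There are at most $|\cW|^p\le C\log^pT$ possible shapes. Fix one, and let $\mathcal T$ be the set of selected rounds with this shape. Let $\lambda_1>\dots>\lambda_k=W$ be the distinct entries of $\omega$, so $k\le p+1$. Put $Q_l=\{q\in\{0,\dots,p\}:\omega_q\le\lambda_l\}$. For $t\in\mathcal T$, define
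\[
B_t=\prod_{q=0}^p[H_{t,q},H_{t,q}+\kappa\omega_q]\subset\R^{p+1}.
\]
In the sensor coordinates, each $h\in B_t$ is within $W$ of the box on which $U_t$ maximizes $\rho$. Thus $\rho(h)\le\rho_t+W$, and
\begin{equation}\label{eq:avg}
\frac1{\rho_t+W}\le\frac{C}{\prod_q\omega_q}\int_{B_t}\frac{dh}{\rho(h)+W}.
\end{equation}
We show that these boxes have bounded overlap and lie in a random translate of a small deterministic set.

\emph{Step 1: bounded overlap.} Fix $h$, and consider the rounds $t\in\mathcal T$ with $h\in B_t$. We show by induction on $l$ that they lie in at most $C$ different $\lambda_l$-epochs. Such an epoch is determined by the numbers $\lceil H_{t,q}/\lambda_l\rceil$. For $q\in Q_l$, we have $H_{t,q}\in[h_q-\lambda_l,h_q]$, which leaves at most two values. For $q\notin Q_l$, we have $w_{t,q}=\lambda_{l'}>\epsilon$ for some $l'<l$. By Part 3 of Lemma \ref{lem:conf}, $H_{t,q}$ is determined by the $\lambda_{l'}$-epoch containing $t$, so it takes at most $C$ values by induction. This completes the induction, which has at most $p+1$ steps. Since $\mathcal T$ has at most one round in each $W$-epoch, $h$ lies in at most $C$ boxes.

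\emph{Step 2: a common container.} Put $\xi_0=0$ and $\Gamma=\{\theta_\tau-\xi:1\le\tau\le T\}\subset\R^{p+1}$. This set is deterministic, has diameter at most $\Delta$, and is a chain in the coordinatewise order. Define the deterministic set
\[
K=\bigl\{h:\text{for each }l\text{ there is }\gamma\in\Gamma\text{ with }|h_q-\gamma_q|\le7\lambda_l\text{ for all }q\in Q_l\bigr\}.
\]
Part 2 of Lemma \ref{lem:conf}, applied with each $w=\lambda_l$, shows that $B_t\subset\xi+K$ for all $t\in\mathcal T$.

\emph{Step 3: the volume of $K$.} A chain of diameter $L$ meets at most $C(1+L/\lambda)$ half-open grid cubes of side $\lambda$, because each index of the cube moves monotonically along the chain. Coordinate projections of chains are chains.

Put $\lambda_0=\infty$. We claim that $K$ meets at most $C\Delta/\min(\Delta,\lambda_l)$ boxes of the grid with side $\max(\omega_q,\lambda_l)$ in coordinate $q$. For $l=0$, there is one box, the whole space. To pass from $l-1$ to $l$, subdivide each box in the coordinates of $Q_l$, where its side is $\lambda_{l-1}$. Each point of $K$ in this box has a witness $\gamma$ for the index $l$. Projected to $Q_l$, these witnesses form a chain of diameter at most $\min(\Delta,15\lambda_{l-1})$. Each point is within $7\lambda_l$ of its witness in these coordinates. So the number of sub-boxes that meet $K$ is at most
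\[
C\Bigl(1+\frac{\min(\Delta,\lambda_{l-1})}{\lambda_l}\Bigr)\le2C\,\frac{\min(\Delta,\lambda_{l-1})}{\min(\Delta,\lambda_l)}.
\]
These factors telescope, which proves the claim. Taking $l=k$ gives
\[
\mathrm{vol}(K)\le C(1+\Delta/W)\prod_q\omega_q .
\]

\emph{Step 4: averaging over $\xi$.} By \eqref{eq:avg} and Steps 1 and 2,
\[
\ind_{\cG}\sum_{t\in\mathcal T}\frac1{\rho_t+W}\le\frac{C}{\prod_q\omega_q}\int_K\frac{dh}{\rho(\xi+h)+W}.
\]
The right side does not depend on the play. By Step 3 and Part 2 of Lemma \ref{lem:radius}, its expectation is at most $C\phi(1+\Delta/W)\log T$. Summing over the shapes completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:main}}
\begin{proof}
In Steps 1 to 3 we work on $\cG$. Put $z_{t,q}=U_{t,q}-\theta_{t,q}\in[0,2]$ and
\[
\psi_t(z)=\frac{z^2}{\rho_t+z}.
\]
This function is increasing. On $[0,2]$ it satisfies $z^2\le3\psi_t(z)$ and $\min(z,z^2/\rho_t)\le2\psi_t(z)$.

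\emph{Step 1: one round.} Fix $t$ and drop it from the notation. Since $v$ is nondecreasing and $M$-Lipschitz in each coordinate on $[-\kappa,1+\kappa]^p$, we have $0\le g_q\le M$. For each sensor, $0\le\chi_m\le\min(z,\rho)$, and
\begin{equation}\label{eq:chi}
\chi_3+\frac{\chi_3^2}{2\rho}\ \le\ \frac{\chi_3}{1-\chi_3/\rho}\ =\ \chi_2\ =\ \chi_1-\frac{\chi_1^2}{\rho+\chi_1}\ \le\ \chi_1-\frac{\chi_1^2}{2\rho}.
\end{equation}
We claim that
\begin{align}
v(\theta)&\le v(U)+\sum_qa_q(\theta_q),\label{eq:one}\\
v(\tilde\theta)&\ge v(U)+\sum_q\langle\nu_q,a_q\rangle,\label{eq:two}\\
u(\tilde\theta)&\le u(U)+\sum_q\langle\nu_q,b_q\rangle,\label{eq:three}\\
u(\theta)&\ge u(U)+\sum_qb_q(\theta_q)-C\sum_{q\in S}\psi(z_q).\label{eq:four}
\end{align}
For \eqref{eq:one}, raise each $\theta_q$ to $U_q-\chi_{1,q}(\theta_q)$, which does not decrease $v$. Then apply Part 1 of Lemma \ref{lem:radius} and the right half of \eqref{eq:chi}. For \eqref{eq:two}, note that $U_q-\tilde\theta_q=\langle\nu_q,\chi_{3,q}\rangle$ lies in $[0,\rho]$ and has square at most $\langle\nu_q,\chi_{3,q}^2\rangle$. Apply the same lemma and the left half of \eqref{eq:chi}. The same bound on the square, together with \eqref{eq:M}, gives \eqref{eq:three}. Finally, \eqref{eq:four} follows from \eqref{eq:M}, because $0\le z_q-\chi_{3,q}(\theta_q)\le3\psi(z_q)$ and $\chi_{3,q}(\theta_q)^2\le z_q^2\le3\psi(z_q)$.

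Combining the four inequalities gives
\begin{equation}\label{eq:round}
v(\theta)-u(\theta)\le v(\tilde\theta)-u(\tilde\theta)+\sum_q\Bigl((a_q-b_q)(\theta_q)-\langle\nu_q,a_q-b_q\rangle\Bigr)+C\sum_{q\in S}\psi(z_q).
\end{equation}

\emph{Step 2: the filters.} We have $|b_{t,q}|\le2M\ind\{q\in S_t\}\chi_{3,q}$, so $\eta|b_{t,q}|\le1/2$. Apply Lemma \ref{lem:filter} to filter $q$ with $s_t=\theta_{t,q}$, whose variation is at most $\Delta$. By Part 1 of Lemma \ref{lem:conf}, the rounded point $f_t$ lies in $[0,H_{t,q}]\subset[0,U_{t,q}]$. On the latter interval, the first derivative of $a_{t,q}-b_{t,q}$ is bounded by $C$ and the second by $C/\rho_t$. Since the rounding is unbiased,
\[
\bigl|\E_\zeta(a_{t,q}-b_{t,q})(f_t)-(a_{t,q}-b_{t,q})(\theta_{t,q})\bigr|\le C\min(\epsilon,\epsilon^2/\rho_t)\le C\psi_t(\epsilon).
\]
Also, $\E_\zeta b_{t,q}(f_t)^2\le4M^2\ind\{q\in S_t\}(z_{t,q}^2+\epsilon^2)$. Summing \eqref{eq:round} over $t$ therefore gives
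\begin{equation}\label{eq:sum}
\sum_t\bigl(v(\theta_t)-u_t(\theta_t)\bigr)\le\sum_t\bigl(v(\tilde\theta_t)-u_t(\tilde\theta_t)\bigr)+C\Bigl(1+\frac\Delta\epsilon\Bigr)\log T+C\,\Sigma,
\end{equation}
where $\Sigma=\sum_t\bigl(\psi_t(\epsilon)+\sum_{q\in S_t}\psi_t(z_{t,q})\bigr)$.

\emph{Step 3: summing by scale.} A term of $\Sigma$ with $z_{t,q}>5\epsilon$ has $z_{t,q}\in(5W,10W]$ for some $W\in\cW$. It is then at most $100W^2/(\rho_t+W)$. By Part 4 of Lemma \ref{lem:conf}, each $W$-epoch contains at most $3pn_W\le CW^{-2}\log T$ such terms. Every remaining term is at most $25\epsilon^2/(\rho_t+\epsilon)$. Because of the time coordinate, an $\epsilon$-epoch has at most $\lceil\epsilon T/\Delta\rceil\le\epsilon^{-2}$ rounds. Hence
\[
\Sigma\le C\log T\sum_{W\in\cW}\ \sum_{W\text{-epochs }E}\ \max_{t\in E}\frac1{\rho_t+W}.
\]

\emph{Step 4: expectations.} Lemma \ref{lem:count} now gives
\[
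\E[\ind_{\cG}\Sigma]\le C\phi\,\bigl(\log T+\Delta/\epsilon\bigr)\log^{p+2}T .
\]
The first sum on the right of \eqref{eq:sum} has nonpositive expectation, because $x_t$ is optimal for $u(\tilde\theta_t)$ and $j_t$ is chosen without seeing $i_t$. Outside $\cG$, the left side of \eqref{eq:sum} exceeds that sum by at most $CT$, which contributes at most $C$ in expectation. Finally, $\Delta/\epsilon\le2T^{1/3}\Delta^{2/3}$ and $T^{1/3}\Delta^{2/3}\ge1$. The theorem follows.
\end{proof}

\subsection{Theorem \ref{thm:equal}}
\begin{proof}
Write $V=V_{max}$. We first show that $\hat y_t$ attains the minimum in \eqref{eq:concave} at $\theta=m_t$. The function $\Psi_q(\ell)=\frac1\eta\log\sum_s\mu_{t,q}(s)e^{\eta s\ell}$ is nondecreasing, with $\Psi_q'(\ell_q(\hat y_t))=m_{t,q}$ and $0\le\Psi_q''\le\eta\beta^2$. Let $y'$ attain the minimum, and put
\[
e_t=r^\top\hat y_t+\sum_qm_{t,q}\ell_q(\hat y_t)-v(m_t)\ge0 .
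\]
Each $\ell_q$ is convex with values in $[0,V]$. So, for $\alpha\in[0,1]$,
\begin{equation}\label{eq:gap}
F_t\bigl((1-\alpha)\hat y_t+\alpha y'\bigr)\le F_t(\hat y_t)-\alpha e_t+\tfrac12\alpha^2p\eta\beta^2V^2 .
\end{equation}
Since $\hat y_t$ minimizes $F_t$, letting $\alpha\to0$ gives $e_t=0$. If $\hat y_t$ is only an approximate minimizer, \eqref{eq:gap} shows that inverse-polynomial accuracy ensures $e_t\le1/T$.

Put $z_{t,q}=\theta_{t,q}-m_{t,q}$. Using $\hat y_t$ in \eqref{eq:concave} at $\theta_t$, we get
\begin{equation}\label{eq:lin}
v(\theta_t)-u_t(\theta_t)\le v(m_t)-u_t(m_t)+e_t+\sum_qz_{t,q}\bigl(\ell_q(\hat y_t)-V_{t,q}\bigr).
\end{equation}
The term $v(m_t)-u_t(m_t)$ has nonpositive expectation.

Fix $q$. The functions $a_{t,q}$ and $b_{t,q}$ are affine, and $|b_{t,q}(s)|\le2V\ind\{q\in S_t\}|s-m_{t,q}|$. In particular, $\eta|b_{t,q}|\le\beta e^{-\beta}/2\le1/2$. Let $\lambda$ be the smallest power of two that is at least $\max\{(\Delta_q/T)^{1/3},1/T\}$. Since $\Delta_q\le T$, we have $\lambda\le1$. Lemma \ref{lem:filter} holds for every realization, so we may apply it with $\epsilon=\beta\lambda$. Using $4\eta V^2=\sigma V$, and $V_{t,q}=0$ for $q\notin S_t$, we obtain
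\begin{multline*}
\sum_tz_{t,q}\bigl(\ell_q(\hat y_t)-V_{t,q}\bigr)+V\sum_{t:\,q\in S_t}z_{t,q}\bigl(Y_{t,q}-\pi(m_{t,q})\bigr)\\
\le\sigma V\sum_{t:\,q\in S_t}z_{t,q}^2+\sigma\beta^2VT\lambda^2+\frac{4V}\sigma\Bigl(1+\frac{\Delta_q}\lambda\Bigr)\log(2T^2).
\end{multline*}
When $q\in S_t$, the conditional mean of $z_{t,q}(Y_{t,q}-\pi(m_{t,q}))$ is
\[
z_{t,q}\bigl(\pi(\theta_{t,q})-\pi(m_{t,q})\bigr)\ge\sigma z_{t,q}^2 .
\]
In expectation, the second term on the left therefore absorbs the first term on the right.

Put $X=1+T^{1/3}\Delta_q^{2/3}$. We have $\sigma\beta^2\le1$, $T\lambda^2\le4X$ and $1+\Delta_q/\lambda\le X$. The remaining terms on the right are thus at most
\[
\frac{4V}\sigma\bigl(1+\log(2T^2)\bigr)X\le\frac{16V\log T}\sigma X .
\]
Summing over $q$ and using \eqref{eq:lin} completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:lower}}
\begin{proof}
Let $n=\lceil(T/\Delta)^{2/3}\rceil\le T$ and $\epsilon=1/(16\sqrt n)$. Then
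\begin{equation}\label{eq:rates}
T\epsilon^2\ge T^{1/3}\Delta^{2/3}/512,\qquad T\epsilon\ge T^{2/3}\Delta^{1/3}/23 .
\end{equation}
Divide time into at most $2T/n$ blocks of length at most $n$, and draw an independent uniform sign $X_l$ for each block $l$. Put $m_l=\xi_1-(2l-1)\epsilon$. In block $l$, the first sensor has quality $m_l+\epsilon X_l$. The second sensor, if present, has quality $m_l-\epsilon X_l$. Each quality is nonincreasing and falls by at most $4T\epsilon/n\le\Delta/4$, so it stays in $[1,2]$. The profile is independent of $\xi$. It suffices to bound the regret averaged over the signs, since some fixed choice of signs is then at least as bad.

Condition on $\xi$ and the defender's private randomness. Let $\E_t$ denote expectation given also the defender's observations before round $t$. At most two bits are returned per round. Their means under $X_l=\pm1$ lie in $[1-e^{-1},1-e^{-2}]$ and differ by at most $2\epsilon/e$. The relative entropy between Bernoulli laws with means $a$ and $b$ is at most $(a-b)^2/(b(1-b))$, so the bits contribute at most $10\epsilon^2$ per round.

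In each part below, the paths contribute at most $18\epsilon^2$ more per round. The sign $X_l$ is independent of the history before block $l$. By the chain rule and Pinsker's inequality, the laws of the observations before any round $t$ of block $l$, under $X_l=\pm1$, have total variation distance at most $\sqrt{14n\epsilon^2}\le1/4$. Equivalently,
\begin{equation}\label{eq:tv}
\E\,|\E_tX_l|\le1/4 .
\end{equation}

\emph{The first game.} There are two orientations and two paths, with $V_{kj}=1+\ind\{k=j\}$, zero orientation costs, and $r=(0,1)$. Let $x$ and $y$ be the probabilities of orientation 1 and path 1. The expected payoff is
\[
\frac{3\theta+1}2-\Bigl(y-\frac12\Bigr)\bigl(1-\theta(2x-1)\bigr).
\]
For $\theta\ge1$, either player can make the second term vanish. So $v(\theta)=(3\theta+1)/2$, and the regret of a round is
\begin{equation}\label{eq:inst}
\Bigl(y-\frac12\Bigr)\bigl(1-\theta(2x-1)\bigr).
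\end{equation}

\emph{Part 1.} The intruder plays
\[
y_t=\frac12+\frac{\E_t[\theta_t^2]}{\E_t[\theta_t]}-\theta_t .
\]
The ratio can be computed from $\xi$ and the history, and it lies in $[m_l-\epsilon,m_l+\epsilon]$. The two possible values of $y_t$ therefore lie in $[3/8,5/8]$ and differ by $2\epsilon$. Their relative entropy is at most $18\epsilon^2$, as required.

By construction, $\E_t[\theta_t(y_t-\frac12)]=0$. Whatever $x_t$ is, the conditional mean of \eqref{eq:inst} is therefore
\[
\E_t\Bigl[y_t-\frac12\Bigr]=\frac{\mathrm{Var}_t(\theta_t)}{\E_t[\theta_t]}\ge\frac{\epsilon^2}2\bigl(1-|\E_tX_l|\bigr).
\]
By \eqref{eq:tv}, the average regret is at least $3T\epsilon^2/8$.

\emph{Part 2.} The sensor returns one bit in every round, with a law that does not depend on the actions. For a path-blind defender we may take these bits as the only observations, so \eqref{eq:tv} holds against any intruder. Let the intruder best-respond to $x_t$. By \eqref{eq:inst}, the regret of round $t$ is at least $\frac12|1/\theta_t-(2x_t-1)|$. The two possible values of $1/\theta_t$ differ by at least $\epsilon/2$, and each has conditional probability at least $(1-|\E_tX_l|)/2$. The average regret is therefore at least $3T\epsilon/32$.

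\emph{Part 3.} In the second game, each sensor either faces away at cost $0$ or covers one node of path 1 at cost $1$. Path 2 is never covered, and $r=(0,1)$. Let $x_q$ be the probability that sensor $q$ covers path 1, and let $y$ be the probability of that path. The expected payoff is
\[
y(\theta_1x_1+\theta_2x_2)+1-y-x_1-x_2 .
\]
In block $l$, using only the better sensor, with probability $1/(m_l+\epsilon)$, shows that $v\ge1-1/(m_l+\epsilon)$. Let the intruder play $y=1/m_l$, which reveals nothing about $X_l$. The regret of round $t$ is then at least
\[
\frac\epsilon{m_l}\Bigl(\frac1{m_l+\epsilon}-X_l(x_{t,1}-x_{t,2})\Bigr).
\]
By \eqref{eq:tv}, its expectation is at least $\frac\epsilon2(\frac12-\frac14)$. The average regret is at least $T\epsilon/8$.

All three claims now follow from \eqref{eq:rates}.
\end{proof}

\end{document}
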